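# WHAT IS THE BEST PSEUDOSPECTRAL BOUND FOR GMRES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudospectral bound of Nachtigal, Reddy, and Trefethen estimates the $n$th GMRES residual by the boundary length of the $\varepsilon$-pseudospectrum, divided by $2\pi\varepsilon$, times a polynomial minimax value. We replace the length and the minimax value by a single quantity, a higher-order analytic capacity. The new bound is never larger than the old one. If the pseudospectrum lies in a connected compact set at distance $d>0$ from the origin and not surrounding it, the relative residual is at most $4(1+d/\varepsilon)\rho^{n+1}$, where $\rho$ is the asymptotic convergence factor of the set; no regularity of the boundary is needed. The capacity bound is sharp in the following sense: for every bounded set, whenever the bound is below 1, it is attained within a factor 2 by a matrix whose $\varepsilon$-pseudospectrum lies within $O(\varepsilon)$ of the set. A version that uses all the pseudospectra at once is sharp in a similar sense, up to a logarithmic change in the resolvent norm. For one family of $N\times N$ matrices the new estimates guarantee convergence in $O(\sqrt N)$ steps, while the old bound, for every $\varepsilon$, requires of order $N$.

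**Key words.** GMRES, pseudospectrum, resolvent, analytic capacity, Green's function, harmonic measure

**AMS subject classifications.** 65F10, 47A10, 30C85

## 1. Introduction

The GMRES iteration [18] for a nonsingular system $Ax=b$, $A\in\mathbb C^{N\times N}$, produces residuals with

$$\|r_n\|=\min_{p\in P_n}\|p(A)r_0\|, \tag{1.1}$$

where $P_n$ is the set of polynomials of degree at most $n$ with $p(0)=1$. For matrices far from normal, the standard estimate is Theorem 4 of Nachtigal, Reddy, and Trefethen [14], which builds on [19]:

$$\frac{\|r_n\|}{\|r_0\|}\le \frac{L}{2\pi\varepsilon}\,E_n(\Lambda_\varepsilon),\qquad E_n(X)=\inf_{p\in P_n}\sup_{z\in X}|p(z)|. \tag{1.2}$$

Here $\Lambda_\varepsilon$ is the $\varepsilon$-pseudospectrum of $A$ and $L$ is the length of its boundary. Table 1 places (1.2) among the other general bounds. A detailed comparison is given by Embree [8].

TABLE 1. *General bounds for $\|r_n\|/\|r_0\|$.*

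| Information used | Bound | Source |
|---|---|---|
| *I. Contour integrals* | | |
| one pseudospectrum | (1.2) | [14], [19] |
| one level $\varepsilon_j$ per eigenvalue cluster | a sum over the clusters | [8] |
| condition numbers of simple eigenvalues | $\min_p\sum_j\kappa(\lambda_j)\lvert p(\lambda_j)\rvert$ | see [8] |
| *II. Spectral sets* | | |
| eigenvalues, eigenvector matrix $V$ | $\kappa(V)E_n(\Lambda)$ | [14], [18] |
| field of values $W$ | $2E_n(W)$ | see [13] |
| a $K$-spectral set $X$ | $KE_n(X)$ | [5] |

Two features of (1.2) are unsatisfactory. First, $L$ depends on fine details of the boundary. Second, $E_n$ is hard to evaluate. It is commonly estimated by $\rho^n$, where $\rho$ is the asymptotic convergence factor [6], but $\rho^n$ is a *lower* bound for $E_n$. Upper bounds of the form $\text{const}\cdot\rho^n$ require geometric hypotheses, such as convexity [3], [7] or the special shape treated in [4]. The authors of [14] point out that (1.2) is not sharp. What, then, is the best bound that can be deduced from a pseudospectrum, or from all of them together?

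We approach these questions through the dual of (1.1), which is an extremal problem for scalar rational functions. It gives a bound at least as small as every bound in the first group of Table 1 (§2). The maximum principle turns this into explicit estimates in which neither $L$ nor $E_n$ appears (§3). We then show that every competitor in the dual problem can be realized by a matrix. This proves sharpness for one pseudospectrum, up to an $O(\varepsilon)$ enlargement of the set (§4), and for all pseudospectra, up to a logarithm in the resolvent norm (§5). Three examples in §6 measure the gain.

Several of the tools are classical. Analytic capacity is due to Ahlfors [1]. Duality combined with the maximum principle is a known route to theorems of Bernstein–Walsh type [2]. Geometric means with respect to harmonic measure govern extremal polynomials in the theory of Szegő and Widom [22], and Nevanlinna [15] has studied Krylov methods by treating the resolvent as a meromorphic function. The algebraic part of our construction is the shift realization of a rational function [9]. To the best of our knowledge, the resulting bounds and the sharpness theorems are new.

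We consider only unrestarted GMRES in exact arithmetic. Sharpness always refers to the worst matrix compatible with the pseudospectral data. An individual matrix may converge faster, and it is known that pseudospectra do not determine norms of polynomials in a matrix [10], [17]. We claim no general comparison with the second group in Table 1.

Our notation is as follows:

- $\|\cdot\|$ is the 2-norm and $\Lambda$ is the spectrum of $A$.
- $R(z)=(zI-A)^{-1}$, with $\|R(z)\|=\infty$ on $\Lambda$.
- $\Lambda_\varepsilon=\Lambda_\varepsilon(A)=\{z:\|R(z)\|\ge 1/\varepsilon\}$.
- $\Delta(z,\tau)$ is the open disk with center $z$ and radius $\tau$.
- $C$ denotes a positive absolute constant, not always the same.

## 2. The dual problem

The number $\delta=\min_{p\in P_n}\|p(A)\|$, known as the ideal GMRES value [11], bounds $\|r_n\|/\|r_0\|$. It is the distance from $I$ to the span of $A,\dots,A^n$. By the Hahn–Banach theorem there is a linear functional $\ell$ on matrices, of norm at most 1, with

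$$\ell(I)=\delta,\qquad \ell(A)=\dots=\ell(A^n)=0. \tag{2.1}$$

The rational function $f(z)=\ell(R(z))$ satisfies $|f(z)|\le\|R(z)\|$, and the Neumann series gives

$$f(z)=\frac{\delta}{z}+O(z^{-n-2}),\qquad z\to\infty. \tag{2.2}$$

Let $\mathcal R_n$ be the set of all rational functions having an expansion (2.2) for some complex number $\delta=\delta(f)$. For a matrix $A$ and a bounded set $\Omega\subset\mathbb C$, define

$$S_n(A)=\sup\{|\delta(f)|: f\in\mathcal R_n,\ |f(z)|\le\|R(z)\|\text{ for all }z\notin\Lambda\}, \tag{2.3}$$

$$\gamma_n(\Omega)=\sup\{|\delta(f)|: f\in\mathcal R_n,\ |f(z)|\le 1\text{ for all }z\notin\Omega\}. \tag{2.4}$$

The first quantity depends only on the pseudospectra of $A$. The second is, for $n=0$, the analytic capacity of $\Omega$ computed with rational functions. We have just seen that $\min_{p}\|p(A)\|\le S_n(A)$. Since $\|R(z)\|<1/\varepsilon$ outside $\Lambda_\varepsilon$, we also have $S_n(A)\le\gamma_n(\Lambda_\varepsilon)/\varepsilon$.

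To compare these with the usual bounds, take $f\in\mathcal R_n$ and $p\in P_n$. The coefficient of $1/z$ in the expansion of $pf$ at infinity is $\delta(f)$. Hence

$$\delta(f)=\frac1{2\pi i}\int_\Gamma p(z)f(z)\,dz \tag{2.5}$$

for any contour $\Gamma$, meaning a finite union of rectifiable closed curves, that winds once around each pole of $f$.

A competitor in (2.3) has all its poles in $\Lambda$, so (2.5) applies to any contour winding once around $\Lambda$. A competitor in (2.4) with $\Omega=\Lambda_\varepsilon$ is bounded by 1 on $\partial\Lambda_\varepsilon$ and has its poles in the interior, so (2.5) applies with $\Gamma=\partial\Lambda_\varepsilon$. Taking absolute values establishes our first result.

**THEOREM 1.** *For every nonsingular matrix $A$, every $n\ge0$, and every $\varepsilon>0$,*

$$\frac{\|r_n\|}{\|r_0\|}\le\min_{p\in P_n}\|p(A)\|\le S_n(A)\le\frac{\gamma_n(\Lambda_\varepsilon)}{\varepsilon}\le\frac{L}{2\pi\varepsilon}E_n(\Lambda_\varepsilon). \tag{2.6}$$

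*Moreover, for every $p\in P_n$ and every contour $\Gamma$ winding once around each eigenvalue,*

$$S_n(A)\le\frac1{2\pi}\int_\Gamma|p(z)|\,\|R(z)\|\,|dz|. \tag{2.7}$$

Each bound in the first group of Table 1 comes from the right side of (2.7), either by estimating the integrand or by shrinking $\Gamma$ to the eigenvalues. Thus $S_n(A)$ is at least as small as all of them.

## 3. Green's functions

A competitor in the dual problem has a zero of high order at infinity once $\delta/z$ is subtracted. This can be exploited without constructing any polynomial.

Let $\Omega$ be a finite union of compact connected sets, each containing more than one point. Let $D$ be the component containing $\infty$ of its complement in the Riemann sphere. We call $\Omega$ *admissible* if $0\in D$. A pseudospectrum is admissible whenever it neither contains nor surrounds the origin.

The domain $D$ is regular for the Dirichlet problem. Its Green's function $G(z,w)$ is symmetric and tends to zero at the boundary [16, Chap. 4]. Let $\omega$ be the harmonic measure of $D$ at the origin, and put

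$$\rho=e^{-G(0,\infty)},\qquad d=\operatorname{dist}(0,\Omega),\qquad s=\exp\int_{\partial D}\log|z|\,d\omega(z). \tag{3.1}$$

The Bernstein–Walsh inequality says that $E_n(\Omega)\ge\rho^n$.

Suppose $F\not\equiv0$ is rational and $F(z)=O(z^{-n-1})$ at infinity. Suppose that its poles in $D$, with multiplicity, are among finitely many nonzero points $\lambda_j\in D$, and that $|F|\le w$ on $\partial D$ for a positive continuous function $w$. Then

$$u(z)=\log|F(z)|+(n+1)G(z,\infty)-\sum_jG(z,\lambda_j)$$

is bounded above near $\infty$ and near each $\lambda_j$, so it extends to a subharmonic function on $D$. Its upper limits on $\partial D$ are at most $\log w$. Therefore $u(0)\le\int\log w\,d\omega$, that is,

$$|F(0)|\le\rho^{n+1}\exp\Big(\int\log w\,d\omega+\sum_jG(0,\lambda_j)\Big). \tag{3.2}$$

This is also true if $F\equiv0$.

With $\ell$ as in (2.1), take

$$F(z)=zf(z)-\delta=\ell(AR(z)).$$

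Then $F(0)=-\delta$, $F(z)=O(z^{-n-1})$, and $|F(z)|\le\|AR(z)\|$. The order of a pole of $F$ is at most the multiplicity of the corresponding root of the minimal polynomial of $A$. Thus (3.2) yields the following.

**THEOREM 2.** *Let $A$ be nonsingular and let $\Omega$ be admissible, with no eigenvalue of $A$ on $\partial D$. Let $\lambda_j$ be the eigenvalues in $D$, if any, repeated as in the minimal polynomial. Then*

$$\frac{\|r_n\|}{\|r_0\|}\le\rho^{n+1}\exp\Big(\int_{\partial D}\log\|AR(z)\|\,d\omega(z)+\sum_jG(0,\lambda_j)\Big). \tag{3.3}$$

Since $\|AR(z)\|\le1+|z|\,\|R(z)\|$, the integral is controlled by the pseudospectra. The resolvent enters through a geometric mean, so it may be very large on a part of the boundary that has small harmonic measure.

Now suppose $\Lambda_\varepsilon\subseteq\Omega$. There are then no eigenvalues in the closure of $D$, and on $\partial D$ we have

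$$\|AR(z)\|\le\frac{\|A\|}{\varepsilon},\qquad \|AR(z)\|\le|z|\Big(\frac1\varepsilon+\frac1d\Big). \tag{3.4}$$

The geometric mean of the last expression is $s/\varepsilon+s/d$.

If $\Omega$ is connected, a classical covering argument bounds $s$ by a multiple of $d$. Let $\Phi$ map the unit disk conformally onto $D$, with $\Phi(0)=0$ and $\Phi(\rho)=\infty$, and put

$$b_0=\Phi^{-1},\qquad b_\infty=\frac{b_0-\rho}{1-\rho b_0}.$$

The function $\log|zb_\infty(z)/b_0(z)|$ is harmonic in $D$, including at $0$ and $\infty$, and has boundary values $\log|z|$. Evaluating it at the origin gives $s=\rho|\Phi'(0)|$.

The unit disk slit along $[\rho,1)$ has conformal radius $4\rho/(1+\rho)^2$ at the origin, as one sees from the map $\zeta\mapsto\zeta/(1+\zeta)^2$. On this slit disk $\Phi$ is analytic, univalent, and omits $\Omega$. Koebe's one-quarter theorem gives $d\ge\rho|\Phi'(0)|/(1+\rho)^2$. Hence

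$$s\le(1+\rho)^2d\le4d. \tag{3.5}$$

The same ideas evaluate $\gamma_n(\Omega)$. If $f$ competes in (2.4), then $F=zf-\delta$ satisfies $|F|\le|z|(1+|\delta|/d)$ on $\partial D$. So (3.2) gives

$$|\delta|\le s\rho^{n+1}(1+|\delta|/d). \tag{3.6}$$

For the converse, let $\Omega$ be a closed Jordan region, so that $b_0$ is continuous up to the boundary. The function $F=zb_\infty^{n+2}/b_0$ is analytic in $D$ and is $O(z^{-n-1})$ at infinity. It satisfies $|F|=|z|$ on $\partial D$ and $|F(0)|=s\rho^{n+1}$. Therefore $f=(F-F(0))/z$ has an expansion (2.2), and

$$|\delta|=s\rho^{n+1},\qquad \sup_D|f|\le1+s\rho^{n+1}/d. \tag{3.7}$$

Fix $z_0$ in the interior of $\Omega$. By Walsh's theorem on polynomial approximation in Jordan regions [21, Chap. II], $f$ is a uniform limit on the closure of $D$ of polynomials in $1/(z-z_0)$. Their coefficients converge, so corrections tending to zero make their first $n+2$ coefficients agree with those of $f$. The corrected functions belong to $\mathcal R_n$, and after normalization they compete in (2.4).

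Together, (3.3)–(3.7) prove the next theorem.

**THEOREM 3.** *Let $\Omega$ be admissible, with $\rho,d,s$ as in (3.1).*

(a) *If $\Lambda_\varepsilon(A)\subseteq\Omega$, then*

$$\frac{\|r_n\|}{\|r_0\|}\le\min\Big\{\frac{\|A\|}{\varepsilon},\ \frac s\varepsilon+\frac sd\Big\}\,\rho^{n+1}. \tag{3.8}$$

(b) *If $\Lambda_\varepsilon(A)\subseteq\Omega$ and $\Omega$ is connected, then*

$$\frac{\|r_n\|}{\|r_0\|}\le4\Big(1+\frac d\varepsilon\Big)\rho^{n+1}. \tag{3.9}$$

(c) *If $\Omega$ is a closed Jordan region, then*

$$\Big|\frac1{\gamma_n(\Omega)}-\frac1{s\rho^{n+1}}\Big|\le\frac1d. \tag{3.10}$$

Thus the estimate $\rho^n$ of potential theory becomes an upper bound at every step, with an explicit factor, however many components the pseudospectrum has and however long its boundary is. For a connected set, the relevant length is the distance to the origin. Unlike the bound $\gamma_n(\Lambda_\varepsilon)/\varepsilon$, the simplified forms (3.8) and (3.9) need not be smaller than (1.2) in every instance.

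## 4. Sharpness for one pseudospectrum

In §2 a matrix produced a rational function. We now go in the opposite direction.

Let $f=\nu/\chi\in\mathcal R_n$ be in lowest terms, with $\delta=\delta(f)\ne0$. Define

$$\mathcal V=\{v/\chi:\ v\text{ a polynomial},\ \deg v<\deg\chi\},\qquad \operatorname{res}\varphi=\lim_{\zeta\to\infty}\zeta\varphi(\zeta),$$

and let $B$ act on the finite-dimensional space $\mathcal V$ by

$$(B\varphi)(\zeta)=\zeta\varphi(\zeta)-\operatorname{res}\varphi.$$

If $\chi(z)\neq0$, substitution shows that $\psi=(zI-B)^{-1}\varphi$ is given by

$$\psi(\zeta)=\frac{\varphi(\zeta)-\varphi(z)}{z-\zeta},\qquad \operatorname{res}\psi=\varphi(z). \tag{4.1}$$

The number $\operatorname{res}(B^jf)$ is the coefficient of $\zeta^{-j-1}$ in $f$. Hence $\operatorname{res}(p(B)f)=\delta$ for every $p\in P_n$.

Given a norm $\|\cdot\|_0$ on $\mathcal V$ that comes from an inner product, set

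$$\|\varphi\|^2=\|\varphi\|_0^2+|\operatorname{res}\varphi|^2,$$

and regard $B$ as a matrix by choosing an orthonormal basis. For $B$ with initial residual $r_0=f$, formula (1.1) gives

$$\frac{\|r_n\|}{\|r_0\|}\ge\frac{|\delta|}{(\|f\|_0^2+|\delta|^2)^{1/2}}, \tag{4.2}$$

while (4.1) gives

$$\|(zI-B)^{-1}\varphi\|\le\|\psi\|_0+|\varphi(z)|. \tag{4.3}$$

The task is to choose $\|\cdot\|_0$ so that $f$ is small and the right side of (4.3) is under control. Our norms will be infima of an inner-product norm over all decompositions of $\varphi$ of a prescribed linear form. Such an infimum is a distance to a subspace, so it satisfies the parallelogram law.

We need a few facts about the space $H$ of functions $h\in L^4(\mathbb C)$ for which

$$[h]^2=\iint\frac{|h(x)-h(y)|^2}{|x-y|^3}\,dx\,dy<\infty,$$

both integrals being with respect to area.

(i) The fractional Sobolev inequality states that $\|h\|_{L^4}\le C[h]$ for $h\in H$ [12, Thm. 8.4].

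(ii) By scaling, a function with Lipschitz constant $b$ supported in a disk of radius $\tau$ has $[h]\le Cb\tau^{3/2}$. Suppose $k$ is smooth, with $|k(x)|\le(1+|x|)^{-1}$ and $|\nabla k(x)|\le(1+|x|)^{-2}$. A dyadic partition of unity splits $k$ into pieces with $\tau\le C2^j$ and $b\le C4^{-j}$. Hence $k\in H$ and $[k]\le C\sum_{j\ge0}2^{-j/2}\le C$.

(iii) For such a $k$, or any translate of it, $[kh]\le C[h]$ for all $h\in H$. Indeed, the function $\mu(y)=\int|k(x)-k(y)|^2|x-y|^{-3}dx$ is bounded by $C$ and has integral $[k]^2$. So $\|\mu\|_{L^2}\le C$, and

$$[kh]\le\|k\|_{L^\infty}[h]+\Big(\int|h|^2\mu\Big)^{1/2}\le[h]+\|\mu\|_{L^2}^{1/2}\|h\|_{L^4}\le C[h].$$

Now let $\Omega$ be bounded and suppose $|f|\le1$ outside $\Omega$. Fix $a\in(0,1]$ and $\varepsilon'>0$. A dilation of the plane about the origin multiplies $\delta$, $\varepsilon'$, and $B$ by the same factor and leaves GMRES unchanged. We may therefore assume $\varepsilon'=a^2$. Let $U$ be the complement of the closure of $\Omega$, and define

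$$\|\varphi\|_0^2=\inf\big\{a^4|c|^2+a^2[h_1]^2+a^2[h_2]^2:\ \varphi=cf+h_1+fh_2\ \text{a.e. on }U\big\}, \tag{4.4}$$

where $c\in\mathbb C$ and $h_1,h_2\in H$. The poles of $f$ lie in the interior of $\Omega$. Cutting $\varphi$ off near them and using (ii) shows that a decomposition always exists. Clearly $\|f\|_0\le a^2=\varepsilon'$.

Suppose $\|\varphi\|_0<1$, and choose a decomposition with $|c|\le a^{-2}$ and $[h_1],[h_2]\le a^{-1}$. Let $\operatorname{dist}(z,\Omega)\ge3$. On $\Delta(z,3)$ the function $\varphi-cf$ is analytic, and by (i) its $L^4$ norm there is at most $C/a$. The mean value property gives

$$M:=\sup_{\Delta(z,2)}|\varphi|\le\frac1{a^2}+\frac Ca. \tag{4.5}$$

In particular, by homogeneity, $\|\varphi\|_0=0$ only for $\varphi=0$.

Fix once and for all a smooth function $\beta$ equal to 1 on $\Delta(0,\frac12)$ and to 0 outside $\Delta(0,1)$. Put

$$\beta_z(\zeta)=\beta(\zeta-z),\qquad k(\zeta)=\frac{1-\beta_z(\zeta)}{z-\zeta}.$$

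Up to a constant factor and a translation, $k$ is as in (ii). By (4.1),

$$\psi=\beta_z\psi-\varphi(z)k+k\varphi. \tag{4.6}$$

Hence $\psi=\tilde h_1+f\tilde h_2$ on $U$, where

$$\tilde h_1=\beta_z\psi-\varphi(z)k+kh_1,\qquad \tilde h_2=ck+kh_2.$$

Cauchy's estimates give $|\psi|+|\psi'|\le CM$ on $\Delta(z,1)$, so $[\beta_z\psi]\le CM$. With (ii), (iii), and (4.5), it follows that $[\tilde h_1],[\tilde h_2]\le Ca^{-2}$. Therefore $\|\psi\|_0\le C/a$.

Insert this and (4.5) into (4.3), and undo the dilation. For an absolute constant $C_1\ge1$ we obtain

$$\|(zI-B)^{-1}\|\le\frac{1+C_1a}{\varepsilon'}\qquad\text{whenever }\operatorname{dist}(z,\Omega)\ge\frac{3\varepsilon'}{a^2}. \tag{4.7}$$

Finally, given $\varepsilon>0$ and $\theta\in(0,1)$, choose

$$a=\frac{\theta}{4C_1},\qquad \varepsilon'=\Big(1+\frac\theta2\Big)\varepsilon,\qquad |\delta(f)|\ge\Big(1-\frac\theta2\Big)\gamma_n(\Omega).$$

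The right side of (4.7) is then less than $1/\varepsilon$, and $|\delta|/\varepsilon'\ge(1-\theta)\gamma_n(\Omega)/\varepsilon$. Now (4.2) gives the theorem below. In the trivial case $\gamma_n(\Omega)=0$, any $1\times1$ matrix with its entry in $\Omega$ will do.

**THEOREM 4.** *There is an absolute constant $C$ with the following property. Let $\Omega$ be a nonempty bounded set, let $n\ge0$, $\varepsilon>0$, and $0<\theta<1$, and put $t=\gamma_n(\Omega)/\varepsilon$. Then there are a matrix $B$ and an initial residual $r_0$ such that*

$$\Lambda_\varepsilon(B)\subseteq\{z:\operatorname{dist}(z,\Omega)<C\varepsilon/\theta^2\}$$

*and the residual norm (1.1) for $B$ satisfies*

$$\frac{\|r_n\|}{\|r_0\|}\ge(1-\theta)\frac{t}{\sqrt{1+t^2}}. \tag{4.8}$$

The matrix $B$ is nonsingular whenever the enlarged set omits the origin.

By Theorem 1, every nonsingular matrix with $\Lambda_\varepsilon\subseteq\Omega$ satisfies $\|r_n\|/\|r_0\|\le\min\{1,t\}$. For $\theta=1/4$ the lower bound (4.8) is within a factor 2 of this, and for small $\theta$ and $t$ the ratio is close to 1. No assumption is made on the geometry of $\Omega$. Some enlargement of order $\varepsilon$ is unavoidable, because every $\varepsilon$-pseudospectrum contains a disk of radius $\varepsilon$.

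## 5. Sharpness for all pseudospectra

To realize $S_n(A)$ we must control the resolvent of $B$ at all levels simultaneously. We keep (4.1)–(4.3) and change the norm.

Scale so that $\|A\|=1$. The function $\sigma(z)=1/\|R(z)\|$ is the smallest singular value of $zI-A$. It has Lipschitz constant 1 and is at most $|z|+1$. Suppose $S_n(A)>0$, and choose $f\in\mathcal R_n$ with

$$|f|\le1/\sigma,\qquad |\delta(f)|\ge\tfrac34S_n(A).$$

Let $U=\Delta(0,4)$, with area measure normalized to have total mass 1. Write $\|h\|_{H^1}^2=\|h\|_{L^2}^2+\|\nabla h\|_{L^2}^2$ for the Sobolev norm on $U$. For $\varphi\in\mathcal V$ define

$$\|\varphi\|_0^2=\inf\big\{\|h_1\|_{L^2}^2+\|h_2\|_{H^1}^2:\ \varphi=h_1+fh_2\ \text{a.e. on }U\big\}. \tag{5.1}$$

Since $\nu$ and $\chi$ are coprime, $\varphi/f$ is analytic near the poles of $f$. Taking for $h_2$ a smooth function that agrees with $\varphi/f$ near these poles shows that a decomposition exists. Taking $h_1=0$ and $h_2=1$ shows that $\|f\|_0\le1$.

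Let $|z|\le2$ and $z\notin\Lambda$, and put

$$\tau=\sigma(z)/6\le\tfrac12,\qquad q=2+\log(1/\tau).$$

The disk $\Delta(z,3\tau)$ lies in $U$, and $|f|\le1/(3\tau)$ on it. We use the planar Sobolev inequality in Trudinger's form [20]: $\|h\|_{L^q}\le C\sqrt q\,\|h\|_{H^1}$ on $U$, with $C$ independent of $q\ge2$. Since $\tau^{-4/q}\le e^4$, Hölder's inequality gives

$$\int_{U\cap\Delta(z,t)}|h|^2\le Cqt^2\|h\|_{H^1}^2\qquad\text{for all }t\ge\tau. \tag{5.2}$$

Suppose $\|\varphi\|_0<1$, and choose a decomposition with $\|h_1\|_{L^2},\|h_2\|_{H^1}\le1$. By (5.2), the $L^2$ norm of $\varphi$ on $\Delta(z,3\tau)$ is at most $C\sqrt q$. Since $\varphi$ is analytic there,

$$M:=\sup_{\Delta(z,2\tau)}|\varphi|\le C\sqrt q/\tau. \tag{5.3}$$

As before, this shows that $\|\cdot\|_0$ is a norm.

Now put $\beta_z(\zeta)=\beta((\zeta-z)/\tau)$ and $k(\zeta)=(1-\beta_z(\zeta))/(z-\zeta)$. Then

$$|k(\zeta)|\le\frac{C}{\tau+|\zeta-z|},\qquad |\nabla k(\zeta)|\le\frac{C}{(\tau+|\zeta-z|)^2},\qquad \|k\|_{L^2}\le C\sqrt q.$$

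Identity (4.6) gives $\psi=\tilde h_1+f\tilde h_2$, where

$$\tilde h_1=\beta_z\psi-\varphi(z)k+kh_1,\qquad \tilde h_2=kh_2.$$

Since $|\psi|\le CM/\tau$ on $\Delta(z,\tau)$,

$$\|\tilde h_1\|_{L^2}\le CM+CM\sqrt q+C/\tau\le Cq/\tau.$$

Applying (5.2) with $t=2^j\tau$ gives

$$\|h_2\nabla k\|_{L^2}^2\le C\sum_{j\ge0}(2^j\tau)^{-4}\,q\,(2^j\tau)^2\le Cq/\tau^2,$$

and so $\|\tilde h_2\|_{H^1}\le C\sqrt q/\tau$. By (4.3) and (5.3),

$$\|(zI-B)^{-1}\|\le Cq/\tau\le C\|R(z)\|\log(2+\|R(z)\|). \tag{5.4}$$

The resolvent estimate in (5.4) extends to $|z|\ge2$. The eigenvalues of $B$ are poles of $f$, so they belong to $\Lambda$. Hence $z(zI-B)^{-1}$ is analytic for $|z|\ge2$, including at infinity, and is bounded there by $C$ by the maximum principle. On the other hand, $\|R(z)\|\ge1/(|z|+1)$.

By (4.2), the relative residual for $B$ at step $n$ is at least $\min\{1,|\delta|\}/\sqrt2$, which is at least $\frac12\min\{1,S_n(A)\}$.

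Only finitely many steps need to be considered. If $n\ge N$ and $f$ competes in (2.3), then $zf-\delta$ has at most $N$ poles and a zero of order $n+1$ at infinity. It vanishes identically, and evaluation at $0$ gives $\delta=0$. We may therefore form the direct sum of $A$ and the matrices just constructed, one for each $n$ with $S_n(A)>0$. This proves the following.

**THEOREM 5.** *There is an absolute constant $C$ such that for every nonsingular matrix $A$ there is a matrix $B$, in general of larger dimension, with the same set of eigenvalues and with these two properties.*

(a) *For all $z\notin\Lambda$,*

$$\|R(z)\|\le\|(zI-B)^{-1}\|\le C\,\|R(z)\|\log\big(2+\|A\|\,\|R(z)\|\big). \tag{5.5}$$

(b) *For every $n\ge0$ there is an initial residual for which GMRES applied to $B$ gives*

$$\frac{\|r_n\|}{\|r_0\|}\ge\frac12\min\{1,S_n(A)\}.$$

Consequently, no bound that is valid for all matrices satisfying (5.5) can improve on $\min\{1,S_n(A)\}$ by more than a factor 2.

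## 6. Three examples

The examples in Table 2 show three different ways in which the gain can be unbounded. They are constructed for this purpose and are not meant to model applications.

TABLE 2. *Earlier and new bounds for the three examples. Here $c$ denotes a positive absolute constant.*

| Example | Compared with | Earlier | New |
|---|---|---|---|
| D | (1.2) on a disk | $\rho^{n+1}/\varepsilon$ | $\sim(1-\rho^2)\rho^{n+1}/\varepsilon$ |
| T | every contour integral | at least $c$ | at most $\eta+\eta^2$ |
| X | (1.2) with the best $\varepsilon$ | at least $cN$ steps | $O(\sqrt N)$ steps |

*Example D: the worst case for a disk.* Let $\Omega=\{z:|z-1|\le\rho\}$ with $0<\rho<1$. Its convergence factor is $\rho$, and

$$d\omega=\frac{1-\rho^2}{2\pi\rho|z|^2}\,|dz|,\qquad s=1-\rho^2. \tag{6.1}$$

For this set (1.2) gives $\rho^{n+1}/\varepsilon$.

Fix $\rho$, and let $\varepsilon\to0$ and $n\to\infty$ in such a way that $\rho^n/\varepsilon\to0$ and $n\varepsilon\to0$. Then

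$$\sup\Big\{\frac{\|r_n\|}{\|r_0\|}:\ \Lambda_\varepsilon(A)\subseteq\Omega,\ r_0\ne0\Big\}\sim(1-\rho^2)\frac{\rho^{n+1}}{\varepsilon},$$

where matrices of all dimensions are allowed. The upper bound follows from (2.6) and (3.10). For the lower bound, apply Theorem 4 and (3.10) to the concentric disk of radius $\rho-C\varepsilon/\theta^2$, pass to the limit, and then let $\theta\to0$.

The factor $1-\rho^2$ is small exactly when convergence is slow. It cannot be obtained by improving the constant $K=L/2\pi\varepsilon=\rho/\varepsilon$ in the general inequality $\|p(A)\|\le K\sup_{\Lambda_\varepsilon}|p|$. Indeed, for $\varepsilon<\rho$ the matrix

$$\begin{pmatrix}1&\rho^2/\varepsilon-\varepsilon\\0&1\end{pmatrix}$$

has $\Lambda_\varepsilon=\Omega$, and the polynomial $1-z$ forces $K\ge\rho/\varepsilon-\varepsilon/\rho$.

*Example T: no contour is good enough.* For $0<\eta<1$ let

$$A=\begin{pmatrix}1&1&1/\eta\\0&1&1\\0&0&1\end{pmatrix},\qquad \zeta=z-1.$$

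The resolvent has diagonal entries $\zeta^{-1}$, superdiagonal entries $\zeta^{-2}$, and corner entry $(1+\zeta/\eta)\zeta^{-3}$.

If $f$ competes in (2.3) with $n=2$, then $zf-\delta$ has at most a triple pole at $z=1$, has a triple zero at infinity, and equals $-\delta$ at $z=0$. Thus $f=\delta(1+\zeta^{-3})/z$. At $\zeta=-\eta$ we have $|f|\ge|\delta|\eta^{-3}$ and $\|R\|\le\eta^{-1}+\eta^{-2}$. Hence

$$S_2(A)\le\eta+\eta^2.$$

In contrast, the right side of (2.7) is bounded below independently of $\eta$, $\Gamma$, and $p\in P_2$. To see this, take a closed curve of $\Gamma$ with nonzero winding number about $\zeta=0$, and let $\tau$ be the maximum of $|\zeta|$ on it. Its projection onto a suitable line has length at least $\tau$.

Working in the $\zeta$-plane, remove the disks of radius $\tau/12$ about $-\eta$ and about the zeros of $p$. A part of the curve of length at least $\tau/2$ remains. On this part, each of the centers $\zeta_j$ satisfies

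$$|\zeta-\zeta_j|\ge\max\{\tau/12,\ |\zeta_j|-\tau\}\ge(\tau+|\zeta_j|)/25.$$

Since $p=1$ at $\zeta=-1$, it follows that on this part

$$|p|\ge25^{-2}\max_{|\zeta|\le\tau}|p|\ge25^{-2}\min\{1,\tau^2\},\qquad \|R\|\ge\max\Big\{\frac1\tau,\frac1{25\tau^3}\Big\}.$$

Therefore $\int_\Gamma|p|\,\|R\|\,|dz|\ge25^{-3}/2$. As $\eta\to0$, Theorem 1 improves on every bound in the first group of Table 1 by an unbounded factor.

*Example X: $\sqrt N$ steps instead of $N$.* Let $J_k$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. For large $m$ take

$$A=\big(I-(1-1/m)J_{m^2}\big)\oplus\exp(4J_m),\qquad N=m^2+m.$$

We first show that (1.2) gives no information for $n+1\le m^2/20$, whatever the value of $\varepsilon$.

For $|w|\le\pi/4$, the vector $x=(1,w,\dots,w^{m-1})^T$ satisfies $\|x\|\ge1$ and

$$\|(\exp(4J_m)-e^{4w}I)x\|\le4e^4\|(J_m-wI)x\|\le4e^4(\pi/4)^m=:\varepsilon_m.$$

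Taking $w$ imaginary shows that $\Lambda_\varepsilon$ contains the unit circle when $\varepsilon\ge\varepsilon_m$. In that case $E_n(\Lambda_\varepsilon)=1$. Since $L/2\pi\varepsilon\ge1$ always, by (1.2) with $n=0$, the bound is at least 1.

If $\varepsilon<\varepsilon_m$, the corner entry of the resolvent of the first block shows that $\Lambda_\varepsilon$ contains the disk about 1 of radius $\tau=(1-1/m)\varepsilon^{1/m^2}<1$. Then $L\ge2\pi\tau$ and $E_n(\Lambda_\varepsilon)\ge\tau^n$. For $n+1\le m^2/20$ and large $m$, the bound (1.2) is at least

$$\frac{\tau^{n+1}}{\varepsilon}\ge e^{-m/10}\,\varepsilon_m^{-1/2}\ge1,$$

because $\frac12\log(4/\pi)>0.12$.

There is only one eigenvalue, so splitting the spectrum into clusters does not help. Moreover, $A$ is not diagonalizable. Its field of values contains the origin, since it is convex and comes within $\varepsilon_m<1$ of every point of the unit circle.

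Now apply Theorem 2 to the disk of Example D with $\rho=1-1/(2m)$. On its boundary, $|z|\ge1/(2m)$ and the resolvent of the first block has norm at most $2m$. The resolvent of the second block has norm at most $e^{Cm}$ there, by its finite Neumann series about $z=1$. For $|z|\le c_0:=e^{-4}/2$ it has norm at most $1/c_0$, since $\|\exp(-4J_m)\|\le e^4$. Consequently, on the boundary,

$$\|AR(z)\|\le1+|z|\,\|R(z)\|\le\begin{cases}4m|z|,&|z|\le c_0,\\ 4m|z|\,e^{Cm},&|z|>c_0.\end{cases}$$

By (6.1), $s\le1/m$, and the part of the boundary with $|z|>c_0$ has harmonic measure at most $1/(mc_0^2)$. The integral in (3.3) is therefore bounded above by an absolute constant, and

$$\frac{\|r_n\|}{\|r_0\|}\le Ce^{-n/(2m)}.$$

This guarantees convergence to any fixed tolerance in $O(\sqrt N)$ steps, using only resolvent norms.

## 7. Conclusions

What one pseudospectrum guarantees about GMRES is measured by $\gamma_n(\Lambda_\varepsilon)/\varepsilon$. This quantity is an upper bound that never exceeds (1.2). When it is below 1, it is attained within a factor 2 after an $O(\varepsilon)$ enlargement of the set. For a Jordan region not containing the origin it is asymptotic to $s\rho^{n+1}/\varepsilon$, where $s$ lies between $d$ and $4d$. For such a region and a single level $\varepsilon$, the improvement over (1.2) is thus in the factor multiplying $\rho^n$, and the rate $\rho$ is unchanged.

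When all levels are used together, the corresponding quantity is $S_n(A)$, and Theorem 2 provides an explicit estimate of the same kind. Here even the order of the guaranteed iteration count can improve, as Example X shows. We have not determined how far the logarithm in (5.5) can be reduced.
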